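# Exact Robustness Rates for Selective State Space Models in Length and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In a selective state space model (SSM), each token chooses how long a stable linear system is run. Cao, Liu, Chen and Qin (2026) bounded the sensitivity of one such layer linearly in the sequence length $T$. Humphries and Midgley (2026) removed the dependence on $T$ for diagonal layers with log-Lipschitz step sizes. We determine the true worst-case error of each individual layer, up to constants independent of the length, the perturbation radius and the $\ell_p$ norm measuring the perturbation. The answer is an explicit modulus of the step-size gate. It covers gates that vanish, channelwise gates and noncommuting input-dependent generators. We then prove a certificate for residual stacks and show that its order is attained for every gate. With residual weight $1/L$ at depth $L$, it replaces the depth-uniform bound $\exp(K_{\rm force}+K_{\rm warp}T)$ given by layerwise multiplication with $\exp(K_{\rm force}+2\sqrt{K_{\rm warp}T})$. The constant $2$ is optimal.

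## 1. Introduction

Sequence models are now applied to very long contexts. Mamba (Gu & Dao, 2024) handles them in linear time by sampling a stable linear system with an input-dependent step size $\Delta(u)$, which we call the *gate*. A large step overwrites the state and a small step preserves it.

Selection complicates robustness, because a perturbation changes the clock of the system as well as its forcing. Cao et al. (2026, Theorem 3.3) separated the two effects. For a fixed Hurwitz matrix and a Lipschitz gate, they showed that the state is bounded and that inputs at uniform distance $\delta$ satisfy

$$\max_{t\le T}\|y_t-\tilde y_t\|\le (K_{\rm force}+TK_{\rm warp})\,\delta. \tag{1}$$

For some gates the factor $T$ is unnecessary (Humphries & Midgley, 2026). How fast does the error of a given layer actually grow? Which part of the layer decides the rate? What happens when layers are stacked, a case that Cao et al. leave for future work?

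We answer these questions by comparing both trajectories on the faster of their two clocks. On that clock a finite horizon acts like an additional decay rate $1/T$. This leads to three results.

- **Exact Rate for Each Layer.** A single-gate layer with decay rate $\alpha$, whose output depends on an earlier token, has Lipschitz constant of order
$$1+\sup_u\frac{\|\nabla\Delta(u)\|}{\alpha\Delta(u)+1/T}.$$
This is $T$ for a ReLU gate and $\sqrt T$ for its square. Theorem 3.4 also treats finite radii, all $\ell_p$ budgets and several gates.
- **Sharp Law in Depth.** In the worst stack of $L$ layers with a given gate, each layer contributes as if the horizon were $T/L$. With residual weight $1/L$, a single-layer rate $T^\gamma$ becomes $\exp(\Theta(T^{\gamma/(1+\gamma)}))$ at large depth.
- **Explicit Certificates.** The upper bounds use the constants behind (1) and one scalar function of the gate, which we bound in closed form for the usual parameterizations.

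## 2. Related Work

### 2.1. Selective State Space Models

Mamba has one gate per channel (Gu & Dao, 2024), and Mamba-2 has one per head (Dao & Gu, 2024). Tallec and Ollivier (2018) interpreted recurrent gates as changes of time. We take from Cao et al. (2026) the continuous-time view of the scan, the state bound, and the division of the error into forcing and time warp.

### 2.2. Switched Systems and Realization Theory

We assume exponential stability under arbitrary switching (Liberzon, 2003), but only in continuous time. The sampled system need not contract, since steps may vanish. Our lower bound uses the reachable and observable part of a state-affine system (Sontag, 1979). Petreczky et al. (2026) show that uniform exponential forgetting of an input-output map implies stability of its minimal realizations. We use the same reduction to obtain growth rates, including when uniform forgetting fails.

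### 2.3. Robustness in Length and Depth

Tang et al. (2026) prove a perturbation bound using a positive lower bound on the steps. The closest advance on (1) that we know is by Humphries and Midgley (2026). They consider a scalar cell whose equilibria are bounded by $M$ and change by at most $\eta$, while $\log\Delta$ changes by at most $\rho$. They bound the error by $\eta+2M(e^\rho-1)$ at every length. Their idea of charging each timing error to the decay in the same step also underlies our upper bound.

Their hypothesis excludes moving a step from zero to a positive value. Their lower bound $\eta+2M\tanh(\rho/2)$ chooses steps and equilibria freely, so it concerns a class of cells. Our theorem admits every nonnegative Lipschitz gate, and its lower bound uses only inputs to the given layer.

For stacks, Piaseczny et al. (2026) obtain gradient bounds from powers of a layerwise constant. Herranz-Celotti and Rouat (2023) trace gradient growth in deep recurrent networks to the number of paths in the time-depth grid. We use the classical method of exponentially weighted norms (Bielecki, 1956). The growth $\exp(2\sqrt{KT})$ is also familiar from the Bessel solution of the equation $f_{st}=Kf$. Our contributions here are the weighted gain of a selective layer and a matching construction for every gate.

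## 3. Main Results

### 3.1. Problem Setup

Tokens lie in a compact convex set $\mathcal U\subset\mathbb R^m$ with nonempty interior. Norms are Euclidean or spectral. A layer has $d$ channels and a state $h=(h^1,\dots,h^d)\in\mathbb R^n$, with $h^i\in\mathbb R^{n_i}$. From a fixed $h_0$ it evolves by

$$h^i_{t+1}=e^{\Delta_i(u_t)A_i(u_t)}h^i_t+\int_0^{\Delta_i(u_t)}e^{sA_i(u_t)}ds\;w_i(u_t),\qquad w_i(u)=B_i(u)u, \tag{2}$$

$$y_t=C(u_t)h_t+D(u_t)u_t,\qquad C(u)h=\textstyle\sum_iC_i(u)h^i. \tag{3}$$

The setting of (1) is $d=1$ with constant $A$. We omit the channel index when discussing one channel.

For $T\ge1$ and $1\le p\le\infty$, define the worst-case error and the Lipschitz constant by

$$R_{T,p}(\delta)=\sup\Big\{\|y_t-\tilde y_t\|:\ t\le T,\ \big\|(\|u_k-\tilde u_k\|)_{k\le t}\big\|_{\ell_p}\le\delta\Big\},\qquad \mathrm{Lip}_{T,p}=\sup_{\delta>0}\frac{R_{T,p}(\delta)}{\delta}.$$

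All our upper bounds rest on the following inequality.

**Lemma 3.1** (Discounted Clock Inequality). *Let $\alpha>0$ and $s_0,\dots,s_{t-1}\ge0$, and put*
$$q_k=\int_0^1e^{-\alpha(\theta s_k+s_{k+1}+\dots+s_{t-1})}d\theta .$$
*Then $q_k\le1$, and for every $\lambda\ge0$,*
$$\sum_{k<t}(\alpha s_k+\lambda)\,q_k\,e^{-\lambda(t-k)}\le1. \tag{4}$$

*Proof.* The integrand is at most $1$. With $x_k=\alpha s_k+\lambda$, the $k$th term of (4) is at most
$$x_k\int_0^1e^{-\theta x_k-\sum_{j>k}x_j}d\theta=e^{-\sum_{j>k}x_j}-e^{-\sum_{j\ge k}x_j}.$$
These differences telescope. $\square$

### 3.2. Assumptions

**Assumption 3.2** (Stable Core with Lipschitz Maps). Each channel satisfies the following.

(A1) **Core.** $A(\cdot)$ is bounded by $\bar A$ and is $L_A$-Lipschitz. There are $M\ge1$ and $\alpha>0$ such that, for all $v_j\in\mathcal U$ and $s_j\ge0$,
$$\|e^{s_kA(v_k)}\cdots e^{s_1A(v_1)}\|\le Me^{-\alpha(s_1+\dots+s_k)}.$$

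(A2) **Injection.** $w(\cdot)$ is bounded by $\bar w$ and is $L_w$-Lipschitz.

(A3) **Readout.** The channel's readout is bounded by $\bar C$ and is $L_C$-Lipschitz. The common map $u\mapsto D(u)u$ is $L_0$-Lipschitz.

(A4) **Gate.** $\Delta(\cdot)$ is nonnegative and $L_\Delta$-Lipschitz.

The hypotheses of Cao et al. imply these, with $L_A=0$ and, in their notation, $\bar w=\bar B\bar u$, $L_w=\bar B+L_B\bar u$ and $L_0=\bar D+L_D\bar u$. The input term $\Delta\,w$ used in Mamba implementations is also covered. It amounts to replacing $w$ in (2) by the bounded Lipschitz map $(\int_0^1e^{\theta\Delta A}d\theta)^{-1}w$.

The certificate constants are

$$\bar h_i=M_i\|h_0^i\|+\frac{M_i\bar w_i}{\alpha_i},\qquad V_i=\bar C_iM_i(\bar A_i\bar h_i+\bar w_i),$$

$$K_{\rm force}=L_0+\sum_i\Big(\bar C_i\frac{M_i}{\alpha_i}(L_{w,i}+L_{A,i}\bar h_i)+L_{C,i}\bar h_i\Big).$$

In the setting of (1), this is the same $K_{\rm force}$, and $K_{\rm warp}=VL_\Delta/M$.

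To each gate we attach a modulus and a slope:

$$\omega_{T,p}(\delta)=\sup_{\substack{u,v\in\mathcal U\\ \|u-v\|\le\delta}}\frac{|\Delta(u)-\Delta(v)|}{\alpha\max\{\Delta(u),\Delta(v)\}+1/T+(\|u-v\|/\delta)^p}, \tag{5}$$

$$\Gamma_p(\lambda)=\sup_u\frac{\|\nabla\Delta(u)\|}{(\alpha\Delta(u)+\lambda)^{1-1/p}},\qquad \Gamma=\Gamma_\infty. \tag{6}$$

For $p=\infty$, the last term in the denominator of (5) is omitted. In (6), $\lambda>0$ and $u$ ranges over the interior points where $\Delta$ is differentiable.

A lower bound must disregard channels that are never excited, are never read, or cancel each other. Let $E(u)=\bigoplus_ie^{\Delta_i(u)A_i(u)}$. For a finite, possibly empty, word $\sigma$ of tokens, let $E_\sigma$ be the corresponding ordered product. Set

$$\mathcal H=\operatorname{span}\{h-h':h,h'\text{ reachable from }h_0\},\qquad \mathcal N=\bigcap_{x\in\mathcal U,\ \sigma}\ker C(x)E_\sigma .$$

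Both spaces are invariant under every $E(u)$, so these matrices act on $Q=\mathcal H/(\mathcal H\cap\mathcal N)$. A *subquotient* is a quotient of two nested invariant subspaces.

**Definition 3.3** (Visible Channels). Channel $i$ is visible if a nonzero subquotient of $\mathbb R^{n_i}$ is isomorphic to a subquotient of $Q$, by a linear map commuting with the action of every $E(u)$. The set of visible channels is denoted by $\mathcal I$.

In a minimal realization ($\mathcal H=\mathbb R^n$, $\mathcal N=0$), every channel is visible. For $d=1$, the channel is visible exactly when $Q\ne0$. This holds whenever some output depends on an earlier token.

### 3.3. Main Theorem

**Theorem 3.4** (BIBO Stability + Exact Robustness Rate). *Let Assumption 3.2 hold.*

*(i) BIBO Stability. For all inputs, times and channels, $\|h^i_t\|\le\bar h_i$.*

*(ii) Explicit Certificates. For all $T$, $p$ and $\delta>0$,*

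$$R_{T,p}(\delta)\le K_{\rm force}\,\delta+3\sum_iV_i\,\omega^i_{T,p}(\delta), \tag{7}$$

$$\mathrm{Lip}_{T,\infty}\le K_{\rm force}+\sum_iV_i\inf_{\lambda>0}(1+\lambda T)\,\Gamma^i(\lambda). \tag{8}$$

*(iii) Exact Rate. Suppose that some output $y_t$ is a nonconstant function of the input. Then there is $T_0$ such that, for all $T\ge T_0$, $1\le p\le\infty$ and $0<\delta\le\operatorname{diam}\mathcal U$,*

$$R_{T,p}(\delta)\asymp\delta+\max_{i\in\mathcal I}\omega^i_{T,p}(\delta),\qquad \mathrm{Lip}_{T,p}\asymp1+\max_{i\in\mathcal I}\Gamma^i_p(1/T). \tag{9}$$

*The implied positive constants depend on the layer, but not on $T$, $p$ or $\delta$. An empty maximum is $0$.*

*Proof Sketch.* Lengthen each step of both runs to the larger of the two step sizes. The runs then share a time grid, and Lemma 3.1 bounds the cost of lengthening. For the lower bound, replace a block $u,\dots,u$ by $v,\dots,v$ after two different prefixes. Subtracting the two errors removes the forcing and exposes $E(u)^k-E(v)^k$ on $Q$. A determinant then recovers the difference in elapsed time, even when the matrices do not commute. Appendix B gives the full argument. $\square$

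*Remark 3.5* (Comparison with Earlier Bounds). For $M=1$, which includes diagonal Hurwitz $A$, letting $\lambda\to\infty$ in (8) gives (1). Remark B.6 recovers (1) for general $M$. Letting $\lambda\to0$ gives a log-timescale bound of the Humphries–Midgley type, now for any core satisfying (A1). By (9), the choice $\lambda=1/T$ has the correct order for every minimal layer with nonconstant output.

For a fixed positive gate, the model-dependent constants in (9) absorb the modulus. The next result shows that the modulus also gives the correct dependence on the gate, for example as the gate becomes steeper.

**Proposition 3.6** (Lower Bound Uniform in the Gate). *Let $d=1$, let $A$ be constant, and suppose $J\subseteq\Delta(\mathcal U)\subseteq[0,\bar\Delta]$ for an interval $J$ of positive length. For $T\ge2$, let $\mu_T$ be the supremum of $\|C(x)(h-h_0)\|$ over tokens $x$ and states $h$ reachable in fewer than $\lfloor T/2\rfloor$ steps. Then*
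$$R_{T,p}(\delta)\ge c\,\mu_T\,\omega_{T,p}(\delta),$$
*where $c>0$ depends only on $A,M,\alpha,J,\bar\Delta$.*

## 4. Multi-Layer Guarantees and Practical Verification

### 4.1. Residual Stacks

Let $\mathcal S_1,\dots,\mathcal S_L$ be layers satisfying Assumption 3.2, with outputs in $\mathbb R^m$. For $\epsilon>0$, consider the stack

$$x^\ell=x^{\ell-1}+\epsilon\,\mathcal S_\ell(\Pi x^{\ell-1}),\qquad \ell=1,\dots,L.$$

Here $\Pi$ projects each token onto $\mathcal U$ and plays the role of pre-normalization. Let $\Lambda_{T,L}$ be the Lipschitz constant of $x^0\mapsto x^L$ in the norm $\max_{t\le T}\|x_t\|$.

**Theorem 4.1** (Sharp Length-Depth Law).

*(i) Certificate. Let $G_\ell(\lambda)=K_{\rm force}+\sum_iV_i\Gamma^i(\lambda)$, computed for layer $\ell$. Then*

$$\Lambda_{T,L}\le\inf_{\lambda>0}\;e^{\lambda T}\prod_{\ell=1}^L\big(1+\epsilon G_\ell(\lambda)\big). \tag{10}$$

*(ii) Attainment for Every Gate. Let $g\ge0$ be Lipschitz on a compact convex set $\mathcal U_0$ with nonempty interior. Let $\Gamma$ be its slope for $\alpha=1$, and put*
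$$G=1+\Gamma,\qquad \Phi(\epsilon)=\inf_{\lambda>0}e^{\lambda T}(1+\epsilon G(\lambda))^L .$$
*There is a single layer with $A=-I_2$, whose gate is $g$ applied to a block of token coordinates, such that $L$ copies of it satisfy*

$$\tfrac13\Phi(c\epsilon)\le\Lambda_{T,L}\le\Phi(K\epsilon)\qquad\text{for all }T,L\ge1,\ \epsilon>0. \tag{11}$$

*The constants $c,K>0$ depend only on $g$ and $\mathcal U_0$.*

**Corollary 4.2** (Growth in Deep Stacks).

*(a) For $\epsilon=1$, the stack in (11) satisfies $\Lambda_{T,L}^{1/L}\asymp1+\Gamma(L/T)$.*

*(b) Let $\epsilon=1/L$ and $\Gamma(\lambda)\asymp\lambda^{-\gamma}$ on $(0,1]$, with $0<\gamma\le1$. The same stack satisfies $\log\Lambda_{T,L}=O(T^{\gamma/(1+\gamma)})$ uniformly in $L$. This order is attained for large $T$ whenever $L\ge T^{\gamma/(1+\gamma)}$.*

*(c) Let $\epsilon=1/L$. Every stack of layers in the setting of (1), with $M=1$ and constants at most $K_{\rm force}$ and $K_{\rm warp}$, satisfies*

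$$\Lambda_{T,L}\le\exp\big(K_{\rm force}+2\sqrt{K_{\rm warp}T}\big). \tag{12}$$

*The statement is false with any constant smaller than $2$.*

The proofs are in Appendix C. For comparison with (12), multiplying the bounds (1) gives $(1+(K_{\rm force}+TK_{\rm warp})/L)^L$, which tends to $\exp(K_{\rm force}+TK_{\rm warp})$ as $L\to\infty$.

### 4.2. Computing the Gate Slope from Network Weights

**Proposition 4.3** (Slopes of Standard Gates). *Write $z=W_\Delta u+b_\Delta$.*

*(a) Every gate satisfies $\Gamma(\lambda)\le L_\Delta/(\alpha\min\Delta+\lambda)$.*

*(b) If $\Delta=\log(1+e^z)$, then $\Gamma(\lambda)\le\|W_\Delta\|/\alpha$.*

*(c) If $\Delta=\Delta_{\min}+(\Delta_{\max}-\Delta_{\min})\operatorname{sigmoid}(z)$ with $0\le\Delta_{\min}<\Delta_{\max}$, then*
$$\Gamma(\lambda)\le\frac{\|W_\Delta\|}{\alpha}\cdot\frac{\sqrt{\Delta_{\max}}-\sqrt{\Delta_{\min}}}{\sqrt{\Delta_{\max}}+\sqrt{\Delta_{\min}}}.$$

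*(d) If $\Delta$ extends to a nonnegative function on $\mathbb R^m$ with $H$-Lipschitz gradient, $H>0$, then $\Gamma(\lambda)\le\sqrt{H/(2\alpha\lambda)}$ and $\Gamma_2(\lambda)\le\sqrt{2H/\alpha}$.*

*(e) If $\Delta=z_+^r$ with $r\ge1$, and $z$ takes both signs on $\mathcal U$, then $\Gamma_p(\lambda)\asymp\lambda^{-(1/r-1/p)_+}$ for $0<\lambda\le1$.*

Appendix D proves these estimates. Part (b) is the softplus estimate used by Humphries and Midgley.

**Algorithm 1** (Certificate Extraction for a Stack).

1. For each layer, bound the constants of Assumption 3.2 and form $K_{\rm force}$ and the $V_i$.
2. Bound each $\Gamma^i$ by Proposition 4.3.
3. Search over the single scalar $\lambda$ in (10). Every value tried gives a valid certificate.

## 5. Worked Examples

The results in this section are computed from the formulas above. We ran no experiments.

### 5.1. Growth Rates by Gate

Table 1 combines Theorem 3.4, Theorem 4.1, Corollary 4.2 and Proposition 4.3. The two middle columns hold for each single-gate layer whose output depends on an earlier token. The last column is the order of the stack certificate, attained by the layer in (11).

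*Table 1. Orders of growth in $T$, when $z$ takes both signs on $\mathcal U$.*

| Gate | $\mathrm{Lip}_{T,\infty}$ | $\mathrm{Lip}_{T,2}$ | $\sup_L\log\Lambda_{T,L}$, $\epsilon=1/L$ |
|---|---|---|---|
| $z_+$ | $\Theta(T)$ | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ |
| $z_+^2$ | $\Theta(T^{1/2})$ | $\Theta(1)$ | $\Theta(T^{1/3})$ |
| $z_+^r$ | $\Theta(T^{1/r})$ | $\Theta(T^{(1/r-1/2)_+})$ | $\Theta(T^{1/(r+1)})$ |
| softplus, sigmoid | $\Theta(1)$ | $\Theta(1)$ | $O(1)$ |

The first row shows that the linear rate in (1) does occur. By Proposition 4.3(d), it never occurs for the smooth gates described there. Their rate is $O(\sqrt T)$, and their sensitivity to bounded-energy perturbations is bounded in $T$.

### 5.2. Recomputing Published Certificates

The experiments of Cao et al. use diagonal $A$, a sigmoid gate and $L_\Delta=\frac14(\Delta_{\max}-\Delta_{\min})\|W_\Delta\|$. By (8) and Proposition 4.3(c), the horizon in (1) may then be replaced by

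$$T_{\rm eff}=\frac{4}{\alpha(\sqrt{\Delta_{\max}}+\sqrt{\Delta_{\min}})^2}.$$

*Table 2. Certificates from the rounded constants in their Table 1 ($n=16$, $\alpha=0.5$, $\delta=0.1$, $K_{\rm force}=4.76$).*

| $[\Delta_{\min},\Delta_{\max}]$ | $K_{\rm warp}$ | Bound (1), $T=150$ | $T_{\rm eff}$ | Bound from (8), all $T$ |
|---|---|---|---|---|
| $[0.1,0.5]$ | 0.270 | 4.53 | 7.64 | 0.69 |
| $[0.1,1.0]$ | 0.608 | 9.60 | 4.62 | 0.76 |
| $[0.1,2.0]$ | 1.284 | 19.73 | 2.68 | 0.82 |

Independence of $T$ for these particular models also follows from Humphries and Midgley. The table illustrates the size of our explicit constants.

## 6. Conclusion

Up to constants, the worst-case error of a selective layer is determined by the gates of its visible channels. The same gate slope gives a stack certificate whose order is attained for every gate. Two limitations remain. The constants in (9) depend on the layer, so the explicit certificates may still be numerically conservative. The depth lower bound concerns one constructed layer per gate, and a particular trained stack may be less sensitive.

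## Impact Statement

These results concern perturbations of token embeddings in exact arithmetic. They can support certification, but do not alone establish the safety of a deployed system.

## A. Supplementary Table

*Table 3. Notation used in the proofs.*

| Symbol | Meaning |
|---|---|
| $R$, $\omega$ | $R_{T,p}(\delta)$, $\omega_{T,p}(\delta)$ |
| $\delta_k$ | Distance between $u_k$ and $\tilde u_k$ |
| $a_k$, $\tilde a_k$ | $\Delta(u_k)$, $\Delta(\tilde u_k)$ |
| $\hat a_k$ | $\max\{a_k,\tilde a_k\}$ |
| $q_k$ | Weights of Lemma 3.1 for $s_k=\hat a_k$ |
| $c$, $K$ | Positive constants independent of $T,p,\delta,L,\epsilon$, which may change between lines |

## B. Proofs of Theorem 3.4 and Proposition 3.6

Fix a channel. Given tokens $u_0,\dots,u_{t-1}$ and arbitrary durations $s_k\ge0$, start at $h_0$ and run $\dot h=A(u_k)h+w(u_k)$ for time $s_k$, for $k=0,\dots,t-1$ in turn. Call the final state $F(u,s)$. By variation of constants, $h_t=F(u,a)$.

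**Lemma B.1** (State bound). *Every state along such a path has norm at most $\bar h$.*

*Proof.* By (A1) and variation of constants, the norm at elapsed time $\tau$ is at most $Me^{-\alpha\tau}\|h_0\|+M\bar w\int_0^\tau e^{-\alpha s}ds$. $\square$

**Lemma B.2** (Comparison on the faster clock). *For each channel,*
$$\|h_t-\tilde h_t\|\le\frac M\alpha(L_w+L_A\bar h)\max_{k<t}\delta_k+M(\bar A\bar h+\bar w)\sum_{k<t}q_k|a_k-\tilde a_k|.$$

*Proof.* The paths defining $F(u,\hat a)$ and $F(\tilde u,\hat a)$ switch at the same times. Their difference $e$ starts at zero and, on segment $k$, solves
$$\dot e=A(u_k)e+(A(u_k)-A(\tilde u_k))\tilde h+w(u_k)-w(\tilde u_k).$$
By Lemma B.1, the forcing has norm at most $(L_w+L_A\bar h)\delta_k$. So (A1) bounds $\|F(u,\hat a)-F(\tilde u,\hat a)\|$ by the first term.

Next pass from $F(u,a)$ to $F(u,\hat a)$ by lengthening the segments in the order $k=t-1,\dots,0$. While segment $k$ has length $s$, the derivative of the final state in $s$ is
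$$e^{\hat a_{t-1}A(u_{t-1})}\cdots e^{\hat a_{k+1}A(u_{k+1})}e^{sA(u_k)}\big(A(u_k)h_k+w(u_k)\big). \tag{13}$$
Its norm is at most $M(\bar A\bar h+\bar w)e^{-\alpha(s+\hat a_{k+1}+\dots+\hat a_{t-1})}$. This bound decreases in $s$, so its mean over $[a_k,\hat a_k]$ is at most its mean over $[0,\hat a_k]$. Lengthening segment $k$ therefore moves the final state by at most $M(\bar A\bar h+\bar w)q_k(\hat a_k-a_k)$.

Do the same for $\tilde u$, and use $(\hat a_k-a_k)+(\hat a_k-\tilde a_k)=|a_k-\tilde a_k|$. $\square$

**Lemma B.3** (Slope and modulus). *With $b=\max\{\Delta(u),\Delta(v)\}$,*
$$|\Delta(u)-\Delta(v)|\le\Gamma_p(\lambda)(\alpha b+\lambda)^{1-1/p}\|u-v\|. \tag{14}$$
*Moreover, $\omega_{T,p}(\delta)\le\Gamma_p(1/T)\,\delta$ and $\limsup_{\delta\to0}\omega_{T,p}(\delta)/\delta\ge c\,\Gamma_p(1/T)$.*

*Proof.* Let $\psi(s)=\int_0^s(\alpha r+\lambda)^{1/p-1}dr$. The Lipschitz function $\psi\circ\Delta$ has gradient bounded by $\Gamma_p(\lambda)$ almost everywhere. It is thus $\Gamma_p(\lambda)$-Lipschitz on the convex set $\mathcal U$. Since $\psi'\ge(\alpha b+\lambda)^{1/p-1}$ on $[0,b]$, (14) follows.

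The weighted arithmetic-geometric mean inequality gives $z+r^p\ge z^{1-1/p}r$ for $z,r\ge0$. Taking $z=\alpha b+1/T$ and $r=\|u-v\|/\delta$ proves the upper bound on $\omega$. For $p=\infty$, use $r\le1$ instead.

For the lower bound, fix an interior point $u$ of differentiability. Put $z=\alpha\Delta(u)+1/T$, $\bar z=\alpha\max\Delta+1$ and $r=(z/\bar z)^{1/p}\le1$. Choose $v$ at distance $r\delta$ from $u$ along the gradient. As $\delta\to0$, the quotient in (5), divided by $\delta$, has limit at least
$$\frac{r\|\nabla\Delta(u)\|}{2z}\ge\frac{\|\nabla\Delta(u)\|}{2\bar z\,z^{1-1/p}}.$$
Take the supremum over $u$. $\square$

**Lemma B.4** (Invisible channels). *For $z\in\mathcal H$ and $x\in\mathcal U$, $\|C(x)z\|\le K\sum_{i\in\mathcal I}\|z^i\|$.*

*Proof.* Let $Y=\bigoplus_{i\notin\mathcal I}\mathbb R^{n_i}$. Suppose $\mathcal H\cap Y\not\subseteq\mathcal N$. Then $(\mathcal H\cap Y)/(\mathcal H\cap Y\cap\mathcal N)$ is a nonzero subquotient of $Y$ that embeds in $Q$. Take an irreducible subquotient of it. By the Jordan–Hölder theorem, an irreducible subquotient of a finite direct sum is isomorphic to a subquotient of one summand. That summand would be visible, a contradiction.

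So, on the finite-dimensional space $\mathcal H$, the seminorm $\sup_x\|C(x)z\|$ vanishes on the kernel of the seminorm $\sum_{i\in\mathcal I}\|z^i\|$. The first is therefore bounded by a multiple of the second. $\square$

**Lemma B.5** (Repeated-token perturbation). *Fix a channel and tokens with $\|u-v\|\le\delta$ and $a=\Delta(u)<b=\Delta(v)$. Let $Z$ be the denominator in (5), and let $k=\lceil1/(2Z)\rceil$. Then*
$$\frac{b-a}{Z}\le2k(b-a),\qquad kb\le\frac1{2\alpha}+b. \tag{15}$$
*If a word $\pi$ drives $h_0$ to $h$, and $|\pi|+|\sigma|\le\lfloor T/2\rfloor$, then for every token $x$,*
$$\big\|C(x)E_\sigma\big(E(u)^k-E(v)^k\big)(h-h_0)\big\|\le2R. \tag{16}$$

*Proof.* The definition of $k$ and $Z\ge\alpha b$ give (15). Since $Z\ge1/T$, we have $k\le\lceil T/2\rceil$. Either $k=1$ or $k\le1/Z$, and in both cases $k^{1/p}\|u-v\|\le\delta$.

Hence the last outputs on the words $\pi u^k\sigma x$ and $\pi v^k\sigma x$ differ by at most $R$. The same is true with $\pi$ deleted. The updates are affine in the state, so the last outputs on $\pi u^k\sigma x$ and $u^k\sigma x$ differ by exactly $C(x)E_\sigma E(u)^k(h-h_0)$. Subtracting the corresponding identity for $v$ gives (16). $\square$

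**Proof of Theorem 3.4.** Part (i) is Lemma B.1.

*Upper bounds.* From (3),
$$\|y_t-\tilde y_t\|\le\|C(u_t)(h_t-\tilde h_t)\|+\Big(L_0+\sum_iL_{C,i}\bar h_i\Big)\delta_t. \tag{17}$$
For an admissible perturbation, (5) and Lemma 3.1 with $\lambda=0$ give, in each channel,
$$\sum_{k<t}q_k|a_k-\tilde a_k|\le\omega\sum_{k<t}q_k\Big(\alpha\hat a_k+\frac1T+(\delta_k/\delta)^p\Big)\le3\omega,$$
with the last summand absent for $p=\infty$. By (14), the left side is also at most $(1+\lambda T)\Gamma(\lambda)\delta$. Inserting these bounds into Lemma B.2 and (17) proves (7) and (8).

Since $h_t-\tilde h_t\in\mathcal H$, we may instead apply Lemma B.4 in (17). This gives $R\le K(\delta+\max_{i\in\mathcal I}\omega^i)$ for every $\delta>0$.

*The lower bound $R\ge c\delta$.* Choose two inputs whose outputs at some time $t_0$ differ by $\eta>0$. Cut the segment between the inputs into $\lceil(t_0+1)\operatorname{diam}\mathcal U/\delta\rceil$ equal pieces. Each piece has $\ell_1$ length, and hence $\ell_p$ length, at most $\delta$. For $T\ge t_0$, the triangle inequality gives
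$$R\ge\frac{\eta\,\delta}{(t_0+2)\operatorname{diam}\mathcal U}. \tag{18}$$

*The lower bound $R\ge c\,\omega^i$ for $i\in\mathcal I$.* Choose finitely many reachable states $h$ such that the vectors $h-h_0$ span $\mathcal H$. Choose finitely many pairs $(x,\sigma)$ such that the maps $C(x)E_\sigma$ have common kernel $\mathcal N$. Take $T_0\ge t_0$ so large that Lemma B.5 applies to all these choices.

For a linear map $X$ on $Q$, the maximum of $\|C(x)E_\sigma X[h-h_0]\|$ over these choices is well defined and is a norm. Thus (16) bounds the map induced by $E(u)^k-E(v)^k$ on $Q$ by $KR$. The same bound, with a new $K$, holds on any fixed subquotient of $Q$.

By visibility, one such subquotient is isomorphic to $W=X_1/X_2$, where $X_2\subsetneq X_1\subseteq\mathbb R^{n_i}$ are invariant. By (A1), all powers of the induced maps $E(u)_W$ are uniformly bounded. The determinant is Lipschitz on bounded sets. Therefore, for $u,v,k$ as in Lemma B.5,
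$$\big|(\det E(u)_W)^k-(\det E(v)_W)^k\big|\le KR. \tag{19}$$

We now work in channel $i$. Let $P$ be the orthogonal projection onto $X_1\cap X_2^\perp$, and put $\phi(x)=-\operatorname{tr}(PA(x))$. Then $|\phi|\le n\bar A$, and $\phi$ is $nL_A$-Lipschitz.

Let $s_*=1/(2\bar A)$ and suppose $0<\Delta(x)\le s_*$. Since $\|\Delta(x)A(x)\|<\log2$, the matrix $\Delta(x)A(x)$ is the power-series logarithm of $e^{\Delta(x)A(x)}$. Hence $A(x)$ preserves $X_1$ and $X_2$. Its induced map on $W$ has trace $-\phi(x)$, and by (A1) its eigenvalues have real parts at most $-\alpha$. Consequently,
$$\det E(x)_W=e^{-\Delta(x)\phi(x)},\qquad \phi(x)\ge\alpha.$$
The determinant formula also holds when $\Delta(x)=0$.

Take any pair $u,v$ as in Lemma B.5. If $b>s_*$, then $(b-a)/Z\le L_\Delta\delta/(\alpha s_*)$. If $b\le s_*$, then $ka\le kb\le S:=1/(2\alpha)+s_*$, and
$$kb\,\phi(v)-ka\,\phi(u)=k(b-a)\phi(v)+ka\big(\phi(v)-\phi(u)\big)\ge\alpha k(b-a)-SnL_A\delta.$$
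By the mean value theorem, the left side of (19) is at least $e^{-Sn\bar A}$ times this lower bound. With (15), we obtain $(b-a)/Z\le K(R+\delta)$ in both cases. Take the supremum over $u,v$ and use (18) to get $\omega^i\le KR$.

This proves the first relation in (9). The second follows from Lemma B.3. $\square$

**Proof of Proposition 3.6.** The span of $\{e^{rA}:r\in J\}$ is closed, so it contains all derivatives $A^je^{r_0A}$ at an interior point $r_0$. It is therefore the whole algebra $\mathbb R[A]$ of polynomials in $A$. Fix a basis $e^{r_lA}$ of this algebra, with $r_l\in J$.

Take $u,v,k$ as in Lemma B.5, and let $X=e^{kaA}(I-e^{k(b-a)A})$. Here $kb\le S:=1/(2\alpha)+\bar\Delta$. The Neumann series shows that $X^{-1}\in\mathbb R[A]$ and
$$\|X^{-1}\|\le\frac{Me^{S\|A\|}}{1-e^{-\alpha k(b-a)}}\le\frac{Me^{S(\|A\|+\alpha)}}{\alpha k(b-a)}.$$
Each $r_l$ is the step size of some token. So (16), with a one-token word $\sigma$, gives $\|C(x)e^{r_lA}X(h-h_0)\|\le2R$ for the states defining $\mu_T$. Expanding $X^{-1}$ in the basis yields $\mu_T\le K\|X^{-1}\|R$, where $K$ depends only on $A$ and $J$. Now apply (15) and take the supremum over $u,v$. $\square$

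*Remark B.6* (The Original Constants). The proof of (1) in Cao et al. bounds the difference of the two continuous-time forcings by $L_w\delta$. That step can fail, because the two forcings switch at different times. Their statement is nevertheless true. For constant $A$, (13) has the form
$$e^{rA}(Ah_k+w)=w+A\Big(e^{rA}h_k+\int_0^re^{sA}w\,ds\Big),$$
which has norm at most $\bar w+\|A\|\bar h$ by Lemma B.1. Using this bound in the proof of Lemma B.2 gives (1) for every $M$.

## C. Proofs of Theorem 4.1 and Corollary 4.2

**Lemma C.1** (Discounted gain). *Layer $\ell$ is $G_\ell(\lambda)$-Lipschitz in the norm $\|x\|_\lambda=\max_{t\le T}e^{-\lambda t}\|x_t\|$.*

*Proof.* Let $\eta=\|u-\tilde u\|_\lambda$, so that $\delta_k\le e^{\lambda k}\eta$. Then $e^{-\lambda t}\max_{k\le t}\delta_k\le\eta$. By (14) and (4),
$$e^{-\lambda t}\sum_{k<t}q_k|a_k-\tilde a_k|\le\Gamma(\lambda)\,\eta\sum_{k<t}q_k(\alpha\hat a_k+\lambda)e^{-\lambda(t-k)}\le\Gamma(\lambda)\,\eta.$$
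Apply Lemma B.2 and (17). $\square$

For the lower bound, identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. A token is $u=(x,x',\xi,w,r,\zeta)$. Here $x,x'\in\mathcal U_0$, the vector $\xi$ has the dimension of $x$, and $w,r,\zeta\in\mathbb C$. Each of the last four blocks ranges over a ball of radius $5$. Define

$$A=-I_2,\quad h_0=0,\quad \Delta(u)=g(x),\quad B(u)u=w,\quad y=\big(x-x'+\xi\langle\zeta,h-r\rangle,\ 0,\dots,0\big). \tag{20}$$

This layer has the form (2)–(3), with polynomial $B,C,D$ and $M=\alpha=1$. Let $L_g$ be the Lipschitz constant of $g$, and put $c_0=1/(8+8L_g)$.

**Lemma C.2** (Lower bound at one discount rate). *For the stack of copies of (20), every $\lambda>0$, and $s=\epsilon G(\lambda)$,*
$$\Lambda_{T,L}\ge(1+c_0s)^L-e^{-\lambda T/2}(1+2s)^L.$$

*Proof.* Choose an interior point $x_*$ of differentiability such that $a=g(x_*)$ and $\beta=\|\nabla g(x_*)\|$ satisfy
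$$G(\lambda)/2\le1+\beta/(a+\lambda)\le G(\lambda).$$
Let $\xi$ be a unit vector with $\nabla g(x_*)=\beta\xi$, and let $\vartheta=\min\{a,1\}$. Use the base input with this $\xi$ and
$$x_t=x'_t=x_*,\qquad r_t=(1-e^{-a})\sum_{k<t}e^{\mathrm i\vartheta k},\qquad w_t=r_t+e^{\mathrm i\vartheta t},\qquad \zeta_t=e^{\mathrm i\vartheta(t-1)}.$$
If $a=0$, then $r_t=0$. Otherwise $|r_t|\le\vartheta/\sin(\vartheta/2)<3$. All base tokens are therefore interior, and $\Pi$ is the identity near them.

The update is $h_{t+1}=h_t+(1-e^{-a})(w_t-h_t)$, so $h_t=r_t$ and the output is zero. Every layer thus receives the same base input, and is differentiable there.

Perturb $x_t$ in the direction $z_t\xi$, with $z_t\in\mathbb R$. The first variation of the state satisfies $h'_{t+1}=e^{-a}(h'_t+\beta e^{\mathrm i\vartheta t}z_t)$. The first variation of the output is $(\kappa*z)_t\,\xi$ in the first block and zero in the others, where
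$$\kappa_0=1,\qquad \kappa_j=\beta e^{-aj}\cos(\vartheta(j-1))\quad(j\ge1).$$
The derivative of the stack therefore acts on $z$ by convolution with $f=(\mathbf 1_{\{0\}}+\epsilon\kappa)^{*L}$. Choosing the signs of $z$ gives $\Lambda_{T,L}\ge\sum_{j\le T}|f_j|$.

Put $\rho=e^{-(a+\lambda)}$. Since $(1-\rho)^2/\rho=4\sinh^2((a+\lambda)/2)\ge\vartheta^2$,
$$|1-\rho e^{\mathrm i\vartheta}|^2\le(1-\rho)^2+\rho\vartheta^2\le2(1-\rho)^2.$$
It follows that
$$\sum_j\kappa_je^{-\lambda j}=1+\beta\rho\,\frac{1-\rho\cos\vartheta}{|1-\rho e^{\mathrm i\vartheta}|^2}\ge1+\frac{\beta}{2(e^{a+\lambda}-1)}\ge c_0G(\lambda).$$
In the last step we use $e^{a+\lambda}-1\le2(a+\lambda)$ if $a+\lambda\le1$, and $G(\lambda)\le2(1+L_g)$ otherwise. Also,
$$\sum_j|\kappa_j|e^{-\lambda j/2}\le1+\frac{\beta}{a+\lambda/2}\le2G(\lambda).$$
Hence $\sum_jf_je^{-\lambda j}\ge(1+c_0s)^L$, while $\sum_{j>T}|f_j|e^{-\lambda j}\le e^{-\lambda T/2}(1+2s)^L$. Subtracting proves the claim. $\square$

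**Proof of Theorem 4.1.** The projection $\Pi$ is $1$-Lipschitz on each token. By Lemma C.1, the stack has gain at most $\prod_\ell(1+\epsilon G_\ell(\lambda))$ in $\|\cdot\|_\lambda$. Since $\|x\|_\lambda\le\max_{t\le T}\|x_t\|\le e^{\lambda T}\|x\|_\lambda$, this proves (10) and the upper bound in (11).

For the lower bound, note that $G(\lambda)$ is nonincreasing and $\lambda G(\lambda)$ is nondecreasing. In particular, $G$ is continuous. With $s=\epsilon G(\lambda)$, the ratio $\chi=(1+2s)/(1+c_0s)$ stays in $[1,2/c_0]$. By the intermediate value theorem, some $\lambda>0$ satisfies $e^{\lambda T/2}=2\chi^L$. At this $\lambda$, Lemma C.2 gives $\Lambda_{T,L}\ge\frac12(1+c_0s)^L$.

Let $\theta=c_0/8$ and $c=\theta c_0/2$. Then $c\epsilon G(\theta\lambda)\le c_0s/2$. By concavity,
$$\chi^{2\theta}\le1+2\theta(\chi-1)\le1+\frac{c_0s/2}{1+c_0s}.$$
Evaluating the expression that defines $\Phi$ at $\theta\lambda$, we conclude that
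$$\Phi(c\epsilon)\le4^\theta\big[\chi^{2\theta}(1+c_0s/2)\big]^L\le4^\theta(1+c_0s)^L\le3\Lambda_{T,L}.\qquad\square$$

**Proof of Corollary 4.2.**

(a) For the upper bound, take $\lambda=L/T$ in (11). For the lower bound, write $\lambda=xL/T$. The two monotonicity properties of $G$ give
$$e^xG(\lambda)\ge e^x\min\{1,1/x\}\,G(L/T)\ge G(L/T).$$
Thus $\Lambda_{T,L}^{1/L}\ge(c/3)\,G(L/T)$.

(b) Put $N=T^{\gamma/(1+\gamma)}$ and $\lambda_0=N/T$, so that $G(\lambda_0)\asymp N$. Then $\log\Lambda_{T,L}\le\lambda_0T+KG(\lambda_0)=O(N)$.

Now let $L\ge N$. If $\lambda\ge\lambda_0$, then $\lambda T\ge N$. If $\lambda\le\lambda_0$, then for some $c'>0$,
$$L\log(1+cG(\lambda)/L)\ge L\log(1+c'N/L)\ge N\log(1+c').$$
So $\log\Phi(c/L)$ is at least a positive multiple of $N$, and (11) applies.

(c) Here $G_\ell(\lambda)\le K_{\rm force}+K_{\rm warp}/\lambda$. By (10), $\log\Lambda_{T,L}\le K_{\rm force}+\inf_\lambda(\lambda T+K_{\rm warp}/\lambda)$, which is (12).

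For optimality, fix $0<\eta<1/2$. On the unit ball of tokens $(x,w,r)\in\mathbb R^3$, take
$$A=-1,\quad h_0=0,\quad\Delta=x_+,\quad B(u)u=w,\quad y=(h-r/\eta,\,0,\,0).$$
This layer has $K_{\rm warp}=2$. Choose a base input with $r_t=\eta h_t$, so that the output vanishes. For the first $N$ steps use $(x,w)=(\eta,-1+\eta)$, with $N=N(\eta)$ so large that $h_N\le-1+2\eta$. Afterwards use $(x,w)=(a,1-\eta)$, with $0<a\le\eta$. All these tokens are interior.

Fix $T>N$ and $L$, and let $a\to0$. For $N\le k<t\le T$, the derivative $\partial h_t/\partial x_k$ tends to $\nu=1-\eta-h_N\ge2-3\eta$. Perturb all $x_k$ with $k\ge N$ equally, and expand the $L$th power of the Jacobian. This gives
$$\Lambda_{T,L}\ge\sum_j\binom Lj\binom{T-N}{j}(\nu/L)^j.$$
Keep the term $j=\lfloor\sqrt{\nu T}\rfloor$ and let $L\to\infty$. By Stirling's formula, as $T\to\infty$,
$$\sup_L\Lambda_{T,L}\ge\frac{(\nu(T-N-j))^j}{(j!)^2}=\exp\big((2-o(1))\sqrt{\nu T}\big).$$
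The constant $K_{\rm force}$ does not depend on $T$, and $\nu\to K_{\rm warp}$ as $\eta\to0$. So no constant below $2$ is valid in (12). $\square$

## D. Proof of Proposition 4.3

(a) This is immediate from (6).

(b) We have $d\Delta/dz=1-e^{-\Delta}\le\Delta$.

(c) We have $d\Delta/dz=(\Delta-\Delta_{\min})(\Delta_{\max}-\Delta)/(\Delta_{\max}-\Delta_{\min})$. The claim follows from
$$\frac{(\Delta-\Delta_{\min})(\Delta_{\max}-\Delta)}{\Delta}=\Delta_{\max}+\Delta_{\min}-\Delta-\frac{\Delta_{\max}\Delta_{\min}}{\Delta}\le\big(\sqrt{\Delta_{\max}}-\sqrt{\Delta_{\min}}\big)^2.$$

(d) Taylor's formula gives $0\le\Delta(u-\nabla\Delta(u)/H)\le\Delta(u)-\|\nabla\Delta(u)\|^2/(2H)$. Thus $\|\nabla\Delta\|^2\le2H\Delta$, an inequality associated with Glaeser (1963). This gives the bound on $\Gamma_2$. The bound on $\Gamma$ follows from $\alpha\Delta+\lambda\ge2\sqrt{\alpha\Delta\lambda}$.

(e) For $z>0$, the quotient in (6) is
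$$\frac{r\|W_\Delta\|z^{r-1}}{(\alpha z^r+\lambda)^{1-1/p}}\le K(\alpha z^r+\lambda)^{1/p-1/r}\le K\lambda^{-(1/r-1/p)_+}.$$
At all other points of differentiability the gradient is zero. For the lower bound, fix a value $z_0>0$ taken in the interior of $\mathcal U$. Evaluate the quotient at $z=z_0\lambda^{1/r}$ if $p>r$, and at $z=z_0$ if $p\le r$. $\square$
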